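# On the Cost of Learning with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged ERM searches a correcting space for a function that tells the learner which training examples to give up on. Once that function is known, only a noise-free learning problem remains. For every finite correcting space, we determine the cost of matching the risk of Privileged ERM with a solver for noise-free problems, counting both solver calls and examples. Up to polynomial factors and a rescaling of parameters, this cost is a rectangle bound from communication complexity. Correcting spaces of the same size can have polynomial or exponential cost. For the $k$-dimensional linear correcting functions of SVM+, the worst-case cost at constant accuracy is $2^{\widetilde\Theta(\sqrt k)}$. For linear correcting functions with values in $\{0,1\}$, quasi-polynomial cost is equivalent to the log-rank conjecture. We also give a polynomial-time algorithm for correcting functions assembled from disjoint pieces.

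## 1 Introduction

Fitting a classifier is often easy when some hypothesis makes no errors. Linear programming does it for halfspaces, and Gaussian elimination for parities. When every hypothesis makes errors, the learner must also decide which examples to give up on. This slows the worst-case learning rate from $1/n$ to $1/\sqrt n$, and for both of these classes it makes minimizing the training error NP-hard.

In *Learning Using Privileged Information* [21], a teacher helps with this decision. Each training example $(x,y)\in X\times Y$ comes with an element $x^*$ of a correcting space $X^*$, which is absent at test time. We consider $Y=\{-1,+1\}$ with the $0/1$ loss, and call $z=(x^*,y)\in Z=X^*\times Y$ the *comment* of the example. We identify a correcting function with its loss, so the set $\Phi$ of correcting functions consists of maps $\phi:Z\to[0,B]$. For instance, SVM+ [21] uses nonnegative affine functions of $x^*$.

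For a class $\mathcal H$ of decision functions, the *Privileged ERM* of Pechyony and Vapnik [16] is, in its constrained form,

$$\min_{h\in\mathcal H,\ \phi\in\Phi}\ \frac1n\sum_{i=1}^n\phi(z_i)\qquad\text{s.t. }\ \forall i,\quad \mathbf 1[h(x_i)\ne y_i]\le\phi(z_i).\tag{1}$$

Say that $\phi$ *approves* $z$ if $\phi(z)<1$ and *rejects* it otherwise. The constraints ask $h$ to fit the approved examples. Write $R(h)=\Pr[h(x)\neq y]$ and $R(\phi)=\mathrm E\,\phi(z)$.

**Definition 1.1** *Following [16], $h$ is uniformly better than $\phi$ if $\mathbf 1[h(x)\ne y]\le\phi(z)$ almost surely. Let $R^*$ be the least $R(\phi)$ over those $\phi\in\Phi$ that have a uniformly better $h\in\mathcal H$.*

As in [16], we assume that such a $\phi$ exists. The value $R^*$ is the risk that Privileged ERM guarantees in the limit. If some $\phi$ reproduces the losses of the best decision function (Assumption 1.3 of [16]), then $R^*=\min_{h\in\mathcal H}R(h)$. We do not make this second assumption.

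For a fixed $\phi$, problem (1) is a noise-free problem, like the one solved by the OracleERM of [16]. So a learner who can solve noise-free problems can run Privileged ERM by trying each $\phi$, but there are usually exponentially many. Pechyony and Vapnik asked which teachers are good, and answered in terms of learning rates. We ask the computational form of their question: *which teachers reduce every hard learning problem to a small number of easy ones?*

Let $N(d,\epsilon)$ be the number of solver calls and examples needed to reach risk $R^*+\epsilon$ for every class of VC-dimension at most $d$. Let $\lambda=\ln(|Z||\Phi|/\epsilon)$. We define a *rectangle number* $\kappa$, which depends only on $\Phi$, and prove that

$$\frac\epsilon8\,\kappa\Big(4\epsilon,\frac{C\lambda^2}{d}\Big)\ \le\ N(d,\epsilon)\ \le\ \kappa\Big(\frac\epsilon6,\frac cd\Big)\cdot\mathrm{poly}(d,\lambda,B,1/\epsilon)\tag{2}$$

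for absolute constants $c,C>0$. The algorithm behind the upper bound never identifies the right correcting function. A classifier only has to choose between a positive and a negative explanation of its input. It is therefore enough to solve noise-free problems that together cover *pairs* of comments.

The table evaluates (2) for four teachers. In every row, $\Phi$ has $2^k$ members indexed by a binary vector $v$, the vector $x^*$ is binary, and $d$ is a sufficiently large polynomial in $k$. Polynomially many examples suffice for Privileged ERM in all four.

| Correcting function | $\epsilon$ | Cost |
|---|---|---|
| $1-\min(1,v\cdot x^*)$: reasons to trust an example | $1/8$ | $\mathrm{poly}(k)$ |
| $\min(1,v\cdot x^*)$: reasons to distrust it | $1/8$ | $2^{\Omega(\sqrt k)}$ |
| $v\cdot x^*$, as in SVM+ | $1/8$ | $2^{\widetilde\Theta(\sqrt k)}$ |
| $0/1$ loss of a linear classifier on $X^*$ | $\Theta(1/\sqrt k)$ | $2^{\Theta(k)}$ |

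The cost $N$ does not count computation that involves only $\Phi$, which may be exponential. We bound the total running time only in Theorem 6.5. The lower bounds concern learners that reach $\mathcal H$ through the solver, and do not exclude algorithms designed for a particular class.

Section 2 contains the definitions and Section 3 the known results that we use. Sections 4 and 5 prove the two sides of (2). Section 6 treats specific teachers, and Section 7 lists open problems.

**Previous work**
The bounds of Vapnik and Vashist [21] and of Pechyony and Vapnik [16] are statistical. Sharoni and Sabato [19] refuted a VC-dimension identity of [16], which we do not use, and proved limits on the capacity of useful correcting spaces. They proposed computational advantages as a direction for study. Such advantages are known for particular classes with specially designed teachers [5, 20]. We know of no earlier characterization of the correcting spaces that help with every class.

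Without a teacher, the generic reduction from noisy to noise-free learning tries all labelings of a sample [10]. Consistency oracles, which we call solvers, are studied in [1, 6]. Qiao [17] observed that finding a largest consistent collection of data sources contains the clique problem. This is a special case of (1), and Theorem 6.5 avoids the difficulty by predicting outside $\mathcal H$.

Our rectangle number is a variant of the corruption bound under product distributions (see [2]). Our algorithm uses boosting [7] and a version space in the manner of the halving algorithm [12]. Ideas taken from work on the log-rank conjecture [13] are credited in Section 6.

## 2 Definitions

Except in Theorem 6.5, $Z$ and $\Phi$ are finite. Their sizes enter the polynomial factors only through $\lambda$, which is essentially their description length. Throughout, $d\ge1$, and the target accuracy in $N(d,\epsilon)$ satisfies $0<\epsilon\le1/8$. We write $R_n(\phi)$ for the training average of $\phi$.

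A *solver* for $\mathcal H$ receives a finite set of labeled points. It returns some $h\in\mathcal H$ that fits them all, or answers "no" if none exists. Returned functions can be evaluated anywhere.

**Definition 2.1** *The cost $N(d,\epsilon)$ of $\Phi$ is the least positive integer $N$ with the following property. For every $X$ there is a randomized learner that always uses at most $N$ examples and at most $N$ solver calls, and outputs a classifier $\widehat h$ with $\mathrm E\,R(\widehat h)\le R^*+\epsilon$. This must hold for every $\mathcal H$ of VC-dimension at most $d$, every solver for it, and every distribution for which $R^*$ is defined.*

The learner knows $\Phi$, $d$ and $\epsilon$, but not $\mathcal H$. Its calls may be adaptive and may contain arbitrary points and labels. Its output need not belong to $\mathcal H$.

A *pair* $p=(p_+,p_-)$ consists of a comment with label $+1$ and a comment with label $-1$. Put $\phi(p)=\phi(p_+)+\phi(p_-)$. If $\phi(p)<1$, then $\phi$ approves both comments. A pair *lies in* $U\subseteq Z$ if both its comments belong to $U$. For a distribution $\mu$ on pairs, $\mu[U]$ is the probability of this event. For a distribution $\nu$ on $\Phi$, let

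$$U_\delta(\nu)=\{z\in Z\mid \Pr_{\phi\sim\nu}[\phi\text{ rejects }z]\le\delta\}.$$

**Definition 2.2** *The rectangle number $\kappa(\epsilon,\delta)$ is the least positive integer $Q$ with the following property. Whenever independent $\phi\sim\nu$ and $p\sim\mu$ satisfy $\mathrm E\,\phi(p)\le1-\epsilon$, there is a distribution $\nu'$ on $\Phi$ such that*

$$\nu'\le Q\nu\ \text{ pointwise}\qquad\text{and}\qquad\mu[U_\delta(\nu')]\ge1/Q.$$

Informally, a $1/Q$ share of the correcting functions must be almost unanimous in approving a $1/Q$ share of the pairs. The number $\kappa$ is nonincreasing in both arguments, and equals $1$ for $\delta\ge1$.

**Lemma 2.3** *Suppose that the set of comments approved by each $\phi\in\Phi$ is a union of some of the sets $U_1,\dots,U_K$. Then $\kappa(\epsilon,\delta)\le\lceil K^2/\epsilon\rceil$. In particular, we always have $\ln\kappa(\epsilon,\delta)=O(\lambda)$.*

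**Proof** By Markov's inequality, $\phi(p)<1$ with probability at least $\epsilon$. Let $F_{ij}$ be the set of functions that approve all of $U_i\cup U_j$. By the union bound, $\nu(F_{ij})\,\mu[U_i\cup U_j]\ge\epsilon/K^2$ for some $i,j$. Take for $\nu'$ the distribution $\nu$ conditioned on $F_{ij}$. For the last statement, use the singletons of $Z$. ∎

This lemma and (2) give the first row of the table.

## 3 Review of existing results

**Theorem 3.1 ([4])** *Suppose that a family of events cuts out at most $\Gamma$ subsets from any $2n$ points. With probability at least $1-\beta$ over $n$ independent points, every event of the family that contains none of them has probability $O(\ln(2\Gamma/\beta)/n)$.*

*If the family has VC-dimension at most $d$, then $\Gamma\le(2n+1)^d$. Moreover, for some $m=m(d)=O(d)$, with probability at least $1/2$, $m$ independent points hit every event of the family that has probability above $1/4$.*

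**Theorem 3.2 ([7])** *Consider at most $n$ labeled points, where $n\ge2$. Suppose that for any distribution on them we can obtain a classifier with error at most $1/4$. Then $J=O(\ln n)$ adaptively chosen distributions yield classifiers whose majority vote fits all the points.*

The log-rank conjecture [13] states that every $0/1$ matrix of real rank $r$ has a deterministic communication protocol with $\mathrm{polylog}(r)$ bits. A protocol with $b$ bits partitions the matrix into at most $2^b$ constant submatrices.

**Theorem 3.3 ([15])** *If every $0/1$ matrix of rank $r$ has a constant submatrix containing an $\exp(-\mathrm{polylog}(r))$ fraction of its entries, then the log-rank conjecture holds.*

## 4 Upper Risk Bound

Fix $m$ as in Theorem 3.1, and set

$$\delta=\frac1{8m},\qquad Q=\kappa(\epsilon,\delta),\qquad s=\Big\lceil\frac{3\ln(2|Z|)}{\delta}\Big\rceil.$$

Let $\mathcal U$ be the family of sets of the form $\{z\mid\text{at most }2\delta s\text{ of }\phi_1,\dots,\phi_s\text{ reject }z\}$, with $\phi_1,\dots,\phi_s\in\Phi$. Then $\ln|\mathcal U|=O(d\lambda^2)$.

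**Lemma 4.1** *For every distribution $\nu'$ on $\Phi$ there is $U\in\mathcal U$ with $U_\delta(\nu')\subseteq U\subseteq U_{4\delta}(\nu')$.*

**Proof** Draw $\phi_1,\dots,\phi_s$ independently from $\nu'$. By the Chernoff bounds, a given $z$ violates one of the inclusions with probability at most $e^{-\delta s/3}\le1/(2|Z|)$. Apply the union bound. ∎

Fix the training sample. A *refutation* of $U$ is a set of at most $m$ training examples, with comments in $U$, that no $h\in\mathcal H$ fits. A *rule* $(U,g)$ consists of $U$ and a majority vote $g$ of $J$ members of $\mathcal H$ that fits all training examples with comments in $U$.

**Lemma 4.2** *Given $U$, we can find either a refutation of $U$ or a rule $(U,g)$ with $O(\ln n)$ calls in expectation.*

**Proof** If no training comment is in $U$, call the solver on the empty set. Otherwise apply Theorem 3.2 to the examples with comments in $U$. To answer a distribution, draw $m$ examples from it and call the solver. If it answers "no", we have a refutation. If it returns a function with error above $1/4$, draw again. By Theorem 3.1, each attempt is repeated with probability at most $1/2$. ∎

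**The algorithm.** For $\tau=\epsilon,2\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon$ in turn, set $V=\{\phi\in\Phi\mid R_n(\phi)\le\tau\}$ and repeat the following *epoch* while $V\ne\emptyset$.

1. Set $V_0=V$, and let $\psi$ be the average of the functions in $V_0$. Set $L=\{p\mid\psi(p)\le1-2\epsilon\}$. Start an empty list of rules.
2. While $L\neq\emptyset$ and $|V|>(1-\epsilon)|V_0|$, perform the following *step*. Let $\nu$ and $\mu$ be uniform on $V$ and $L$. Choose $\nu'\le Q\nu$ and $U\in\mathcal U$ with $\mu[U]\ge1/Q$ and $U\subseteq U_{4\delta}(\nu')$. Apply Lemma 4.2 to $U$.
   - If it gives a rule, add the rule to the list and delete from $L$ all pairs lying in $U$.
   - If it gives a refutation, delete from $V$ every function that approves all comments of the refutation.
3. If $L=\emptyset$, draw $t$ uniformly from $[0,1]$ and halt with the following classifier. Put $\widehat h(x)=+1$ exactly when there is a positive comment $z$ such that

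$$\psi(z)\le t\quad\text{and}\quad g(x)=+1\ \text{ for every listed rule }(U,g)\text{ with }z\in U.\tag{3}$$

If the algorithm never halts in item 3, it outputs a constant classifier.

**Lemma 4.3** *Every step is well defined. An epoch has $O(Q\lambda)$ steps, and the whole algorithm has $O(Q\lambda^2/\epsilon^2)$ steps.*

**Proof** Correcting functions are nonnegative. So during an epoch, every $p\in L$ satisfies

$$\mathrm E_{\phi\sim\nu}\,\phi(p)\le\frac{|V_0|}{|V|}\psi(p)\le\frac{1-2\epsilon}{1-\epsilon}\le1-\epsilon.$$

Definition 2.2 and Lemma 4.1 therefore provide $\nu'$ and $U$.

A rule deletes at least a $1/Q$ fraction of $L$, so an epoch produces at most $1+2Q\ln|Z|$ rules. All comments of a refutation are approved with $\nu'$-probability at least $1-4\delta m=1/2$. Since $\nu'\le Q\nu$, a refutation deletes at least a $1/(2Q)$ fraction of $V$. Hence an epoch produces $O(Q)$ refutations.

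An epoch that does not halt multiplies $|V|$ by at most $1-\epsilon$. So there are $O(\lambda/\epsilon)$ epochs for each $\tau$. ∎

We now bound the risk. Let $\phi^\circ$ attain $R^*$. Almost surely, one member of $\mathcal H$ fits all training examples that $\phi^\circ$ approves, so $\phi^\circ$ is never deleted. Hence, if $R_n(\phi^\circ)\le1$, the algorithm halts with $\tau\le R_n(\phi^\circ)+\epsilon$. With $\Delta=\max_\phi|R(\phi)-R_n(\phi)|$, we then have

$$R(\psi)\le R_n(\phi^\circ)+\epsilon+\Delta.\tag{4}$$

Say that a test example $(x,z)$ with label $y$ is *regular* if $g(x)=y$ for every listed rule $(U,g)$ with $z\in U$. Suppose that $\widehat h$ errs on a regular example.

- If $y=+1$, then $z$ satisfies the second condition of (3). It must violate the first, so $t<\psi(z)$.
- If $y=-1$, then some positive comment $z'$ satisfies (3). The pair $(z',z)$ lies in no listed $U$, since otherwise $g(x)$ would equal both $+1$ and $-1$. As $L$ was emptied, this pair was never in $L$. Hence $t\ge\psi(z')>1-2\epsilon-\psi(z)$.

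So a regular example is misclassified with probability at most $\psi(z)+2\epsilon$ over $t$. Let $\eta$ be the probability that a test example is not regular. By (4),

$$\mathrm E_t\,R(\widehat h)\le R_n(\phi^\circ)+3\epsilon+\Delta+\eta.\tag{5}$$

If $R_n(\phi^\circ)>1$, then (5) holds trivially with $\eta=0$.

Consider the events $\{z\in U,\ g(x)\ne y\}$, where $U\in\mathcal U$ and $g$ is a majority vote of $J$ members of $\mathcal H$. They cut out at most $|\mathcal U|(2n+1)^{dJ}$ subsets from $2n$ points, and the event of a rule contains no training example. Theorem 3.1 with $\beta=1/n$, summed over the $O(Q\lambda)$ listed rules, gives

$$\mathrm E\,\eta=O\big(Qd\lambda(\lambda^2+\ln^2n)/n\big).$$

Finally, $\mathrm E\,R_n(\phi^\circ)=R^*$, and Hoeffding's maximal inequality gives $\mathrm E\,\Delta\le B\sqrt{\lambda/n}$. Taking expectations in (5) proves the following theorem.

**Theorem 4.4** *There are absolute constants $c,C'>0$ such that, for $n\ge2$, the algorithm makes $O(\kappa(\epsilon,c/d)\,\lambda^2\epsilon^{-2}\ln n)$ calls in expectation and*

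$$\mathrm E\,R(\widehat h)\le R^*+3\epsilon+B\sqrt{\frac\lambda n}+C'\,\kappa(\epsilon,c/d)\,\frac{d\lambda(\lambda^2+\ln^2n)}{n}.\tag{6}$$

The decision space enters (6) only through the term with rate $1/n$.

Since $\ln\kappa=O(\lambda)$, some $n=\kappa(\epsilon,c/d)\cdot\mathrm{poly}(d,\lambda,B,1/\epsilon)$ makes each of the last two terms at most $\epsilon$. Stop the algorithm after $1/\epsilon$ times the bound on its expected number of calls. By Markov's inequality, this adds at most $\epsilon$ to the expected risk. The total excess is at most $6\epsilon$, which proves the upper bound in (2).

## 5 Lower bound for all learners

Fix $\delta\in(0,1]$ and let $Q=\kappa(4\epsilon,\delta)-1$. Assume that $Q\ge1$. Then there are $\nu$ and $\mu$ with

$$\mathrm E\,\phi(p)\le1-4\epsilon\qquad\text{and}\qquad\mu[U_\delta(\nu')]<1/Q\ \text{ for all }\nu'\le Q\nu.\tag{7}$$

We construct a random learning problem that defeats every learner with at most $\epsilon Q/4$ examples and at most $\epsilon Q/4$ calls.

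**The distribution.** Let $X$ consist of the points $x=(p,i)$, where $p$ is a pair and $i\in\{1,\dots,Q\}$. Independently draw $\phi\sim\nu$ and a uniformly random function $f:X\to Y$. To generate an example, draw $p\sim\mu$ and a uniform $i$. Its label is $y=f(x)$ and its comment is $p_y$.

Define $h(x)=f(x)$ if $\phi$ approves $p_{f(x)}$. At every other point, let $h(x)$ be an independent random sign. Then $h$ is uniformly better than $\phi$. The class below contains $h$, so

$$\mathrm E\,R^*\le\mathrm E\,R(\phi)=\tfrac12\mathrm E\,\phi(p)\le\tfrac12-2\epsilon.\tag{8}$$

**The class.** For a list $\sigma$ of comments, let $w_\sigma(\phi)=2^{-j}$, where $j$ is the number of entries of $\sigma$ that $\phi$ rejects. Let $\overline w_\sigma=\mathrm E_\nu w_\sigma$, and define

$$\nu_\sigma=\nu w_\sigma/\overline w_\sigma,\qquad U_\sigma=U_\delta(\nu_\sigma),\qquad g_\sigma(p,i)=\begin{cases}+1&\text{if }p_+\in U_\sigma,\\-1&\text{otherwise.}\end{cases}$$

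Let $\Sigma$ be the set of lists of length at most $T=\lceil2\ln Q/\delta\rceil$ with $\overline w_\sigma\ge1/Q$. It contains the empty list. For $\sigma\in\Sigma$ we have $\nu_\sigma\le Q\nu$, so $\mu[U_\sigma]<1/Q$ by (7). Set

$$a=\lceil\log_2(4|\Sigma|/\epsilon)\rceil,\qquad b=T+a+\lceil4\ln Q\rceil.$$

Let $\mathcal G$ consist of all functions that differ from some $g_\sigma$, $\sigma\in\Sigma$, on at most $b$ points. The class $\mathcal G$ is not random. Put $\mathcal H=\mathcal G\cup\{h\}$.

If $\mathcal H$ shatters $D$ points, then

$$2^D\le1+|\Sigma|\sum_{j\le b}\binom Dj\le2|\Sigma|\,2^b(3/2)^D.$$

Since $|\Sigma|\le(|Z|+1)^T$ and $\ln Q=O(\lambda)$, the VC-dimension of $\mathcal H$ is at most $C\lambda^2/\delta$ for an absolute constant $C$.

**The solver.** It returns the first member of $\mathcal G$, in a fixed order, that fits the query. If there is none, it returns $h$ if $h$ fits, and answers "no" otherwise.

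Let $\omega$ denote the training sample together with the learner's coins. Note that $\omega$ is independent of $\phi$. Call $\omega$ *spread* if, for every $\sigma\in\Sigma$, fewer than $a$ training examples have a pair lying in $U_\sigma$. This fails with probability at most

$$|\Sigma|\binom naQ^{-a}\le|\Sigma|2^{-a}\le\epsilon/4.$$

**Lemma 5.1** *Fix a spread $\omega$ and a set $S$ of labeled points that no member of $\mathcal G$ fits. Then $\Pr[h\text{ fits }S\mid\omega]\le1/Q$.*

**Proof** Suppose that the probability exceeds $1/Q$. Then no point occurs in $S$ with both labels. Call an element of $S$ *genuine* if it is a training point with its training label, and *guessed* otherwise.

Given $\omega$ and $\phi$, the values of $h$ at different points are independent. A genuine element is fitted with probability $1$ if $\phi$ approves its comment, and with probability $1/2$ otherwise. A guessed element $(x,y)$ is fitted with probability at most $3/4$. Indeed, $f(x)=-y$ has conditional probability at least $1/2$, and in that case $h(x)=-y$ with probability at least $1/2$. Hence $S$ has at most $4\ln Q$ guessed elements.

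Start with the empty list $\sigma$. While an unused genuine element has its comment outside $U_\sigma$, append this comment to $\sigma$ and mark the element as used. Each such operation multiplies $\overline w_\sigma$ by less than $1-\delta/2$. But $\overline w_\sigma$ is the conditional probability that $h$ fits the used elements, so it stays above $1/Q$. The process therefore stops after at most $T$ operations, with $\sigma\in\Sigma$.

Every unused genuine element now has its comment in $U_\sigma$. If $g_\sigma$ errs on such an element, then its label is $-1$ and $p_+\in U_\sigma$, so its pair lies in $U_\sigma$. Since $\omega$ is spread, there are fewer than $a$ such elements. Thus $g_\sigma$ errs on at most $b$ elements of $S$, and some member of $\mathcal G$ fits $S$. This is a contradiction. ∎

Compare the real run with a run in which the solver never returns $h$ and answers "no" instead. In the second run, the queries and the output are functions of $\omega$. By Lemma 5.1 and the union bound over its queries, the two runs differ with probability at most $\epsilon/4+\epsilon/4$.

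A test point occurs in the training sample with probability at most $n/Q\le\epsilon/4$. Otherwise its label is a uniform sign independent of $\omega$. Hence $\mathrm E\,R(\widehat h)\ge1/2-3\epsilon/4$ in the real run. By (8), the expected excess risk is at least $5\epsilon/4$, and so it exceeds $\epsilon$ for some fixed $\phi$, $f$ and $h$.

We have shown that the cost exceeds $\epsilon Q/4\ge\epsilon\kappa(4\epsilon,\delta)/8$. If $Q=0$, the same bound holds because $N\ge1$.

**Theorem 5.2** *For every $\delta\in(0,1]$ and every $d\ge C\lambda^2/\delta$, we have $N(d,\epsilon)\ge\frac\epsilon8\,\kappa(4\epsilon,\delta)$.*

This completes the proof of (2). Its two sides together characterize the good teachers.

**Corollary 5.3** *Let $\Phi_1,\Phi_2,\dots$ be classes of correcting functions for which $\ln|Z_k|$, $\ln|\Phi_k|$ and $B_k$ are polynomial in $k$. Their cost is $\mathrm{poly}(k,d,1/\epsilon)$ if and only if their rectangle number is $\mathrm{poly}(k,1/\epsilon,1/\delta)$.*

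## 6 When a teacher is provably good, and when it is not

### 6.1 The correcting functions of SVM+

**Theorem 6.1** *If $\Phi$ spans a linear space of dimension at most $r$, where $r\ge1$, then for $\epsilon,\delta\in(0,1)$*

$$\ln\kappa(\epsilon,\delta)=O\big(\sqrt r\,(1/\epsilon+\ln(1/\delta))\big).$$

*Consequently $N(d,\epsilon)\le\exp\big(O(\sqrt r\,(1/\epsilon+\ln d))\big)\cdot\mathrm{poly}(\lambda,B)$.*

For SVM+ with $X^*\subseteq\mathbb R^k$ we have $r=k+1$. Hunter, Milojević, Sudakov and Tomon [11] proved a related rectangle bound for nonnegative matrices with no entries in $(0,1)$. Such entries are allowed here. The first part of our proof is a reweighting in the spirit of [3]. The second part is Lovett's amplification [14], with random halfspaces as in [18].

**Proof** Take $\nu$ and $\mu$ as in Definition 2.2, and index their supports by $i$ and $j$. The matrix $M_{ij}=\phi_i(p_j)$ is nonnegative and has rank at most $r$.

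*Reweighting.* Let $\theta=\epsilon/(40\sqrt r)$. Choose distributions $\alpha$ and $\beta$ that minimize

$$F=\mathrm E_{\alpha\times\beta}M+\theta\,\mathrm{KL}(\alpha\|\nu)+\theta\,\mathrm{KL}(\beta\|\mu).$$

Then $F\le1-\epsilon$, and both divergences are at most $1/\theta$. From now on, means and masses refer to $\alpha\times\beta$.

Let $M_{i\cdot}$ and $M_{\cdot j}$ be the row and column means. For fixed $\beta$, the minimizer is $\alpha_i\propto\nu_i\exp(-M_{i\cdot}/\theta)$, and symmetrically for $\beta$. Put $a_i=\ln(\alpha_i/\nu_i)$ and $b_j=\ln(\beta_j/\mu_j)$. Then $M_{i\cdot}+\theta a_i$ is constant, so it equals its mean $\mathrm EM+\theta\,\mathrm{KL}(\alpha\|\nu)$. The same holds for columns. With $\widetilde M_{ij}=M_{ij}-M_{i\cdot}-M_{\cdot j}+\mathrm EM$, this gives

$$M_{ij}=F-\theta a_i-\theta b_j+\widetilde M_{ij}.\tag{9}$$

Let $u_i$ and $v_j$ have mean $0$ and variance $1$. Replacing $\alpha,\beta$ by $\alpha(1+\gamma u),\beta(1-\gamma v)$ changes $F$ by

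$$\gamma^2\big(\theta-\mathrm E[\widetilde M_{ij}u_iv_j]\big)+O(|\gamma|^3).$$

By minimality, all singular values of $\widetilde M$, as an operator from $L^2(\beta)$ to $L^2(\alpha)$, are at most $\theta$. Centering does not increase rank. The singular value decomposition therefore gives vectors $\xi_i,\zeta_j$ with

$$\widetilde M_{ij}=\xi_i\cdot\zeta_j,\qquad\mathrm E\|\xi_i\|^2=\mathrm E\|\zeta_j\|^2\le r\theta,\qquad\mathrm E\,\widetilde M^2\le r\theta^2.$$

Set $A=20(1+1/\theta)$ and $\Lambda=20r\theta=\epsilon\sqrt r/2$. Keep the rows with $a_i\ge-3$, $a_i\le A$ and $\|\xi_i\|^2\le\Lambda$. The first condition fails with probability at most $e^{-3}<1/20$. The other two fail with probability at most $1/20$ each, by Markov's inequality and the bound $\mathrm E\max(a_i,0)\le\mathrm{KL}(\alpha\|\nu)+1$. Keep columns in the same way.

Call a kept entry *good* if $\widetilde M_{ij}\le\epsilon/4$, and *bad* if $M_{ij}\ge1$. Good entries have mass at least $1-6/20-16r\theta^2/\epsilon^2\ge1/2$. By (9), a bad entry has $\widetilde M_{ij}\ge\epsilon-6\theta\ge\epsilon/2$.

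*Amplification.* Divide the kept vectors by $\sqrt\Lambda$. Extend them to unit vectors, using one new coordinate for rows and another for columns. Their inner product $\rho$ is at most $1/(2\sqrt r)$ on good entries and at least $1/\sqrt r$ on bad entries.

A standard Gaussian vector *selects* the kept rows with which it has positive inner product, and the kept columns with which it has negative inner product. An entry is selected with probability $\arccos(\rho)/(2\pi)$. For good entries this is at least

$$q=\arccos\big(1/(2\sqrt r)\big)/(2\pi)\in[1/6,1/4].$$

For bad entries it is at most $q-1/(4\pi\sqrt r)\le q\,(1-1/(\pi\sqrt r))$.

Intersect the rectangles selected by $t=\lceil\pi\sqrt r\ln(8/\delta)\rceil$ independent Gaussian vectors. The resulting rectangle satisfies

$$\mathrm E\big[\text{mass}-(2/\delta)\cdot\text{bad mass}\big]\ge q^t/2-q^t/4.$$

So some rectangle has mass at least $6^{-t}/4$, of which a fraction at most $\delta/2$ is bad.

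Let $\nu'$ be $\alpha$ conditioned on its rows. Then $\nu'\le4\cdot6^te^A\nu$. By Markov's inequality, at least half of its columns, measured by $\beta$, satisfy $\Pr_{\nu'}[M_{ij}\ge1]\le\delta$. These pairs lie in $U_\delta(\nu')$ and have $\mu$-measure at least $6^{-t}e^{-A}/8$. Hence $\kappa(\epsilon,\delta)\le\lceil8\cdot6^te^A\rceil$. ∎

The square root cannot be improved. The following argument adapts the disjointness bound of Babai, Frankl and Simon [2].

**Lemma 6.2** *Let $k=8s^2$ and $X^*=\{0,1\}^k$. Let $\Phi$ consist either of the functions $v\cdot x^*$ or of the functions $\min(1,v\cdot x^*)$, with $v\in\{0,1\}^k$. Then $\kappa(1/2,1/(4s))\ge e^{s/8}/(4\sqrt s)$.*

**Proof** Identify vectors with sets, and split the coordinates into $s$ blocks of size $8s$. Let $v$ and $x^*$ each contain one uniformly random element of every block, and let $p=((x^*,+1),(x^*,-1))$. Then $\mathrm E\,\phi(p)\le1/4$. Let $Q$ and $\nu'$ be given by Definition 2.2 with $\delta=1/(4s)$.

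Let $W$ be the union of $2s$ independent sets drawn from $\nu'$. Each $x^*$ whose pair lies in $U_\delta(\nu')$ misses $W$ with probability at least $1/2$. So a random $x^*$ misses $W$ with probability at least $1/(2Q)$.

Consider a fixed set of size below $s^2$. By Hoeffding's inequality, a draw from $\nu$ has at least $s/2$ elements in it with probability at most $e^{-s/4}$. For a draw from $\nu'$ the bound is $Qe^{-s/4}$. Applying this to the successive unions shows that $|W|\ge s^2$, except with probability $2sQe^{-s/4}$. When $|W|\ge s^2$, a random $x^*$ misses $W$ with probability at most $e^{-|W|/(8s)}\le e^{-s/8}$. Therefore

$$1/(2Q)\le e^{-s/8}+2sQe^{-s/4}.$$

One of the two terms is at least $1/(4Q)$, and either case gives the claim. ∎

### 6.2 Linear classifiers in the correcting space

Here the cost is exponential in $k$, as is the cost of trying every correcting function.

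**Lemma 6.3** *Let $k$ be even, and write $x^*=(u,u')\in\{\pm1\}^k\times\{\pm1\}$. Let $\Phi$ consist of the $0/1$ losses of the classifiers $\mathrm{sign}(v\cdot u+u')$, with $v\in\{\pm1\}^k$. Then $\kappa(1/\sqrt{2k},1/(4k))\ge2^{(k-1)/2}$.*

**Proof** Take $v$ and $u$ uniform, and pair $((u,+1),+1)$ with $((u,-1),-1)$. Then $\phi(p)=\mathbf 1[v\cdot u\ne0]$, whose mean is at most $1-1/\sqrt{2k}$.

Let $Q$ and $\nu'$ be given by Definition 2.2 with $\delta=1/(4k)$. Let $W$ be the span of the vectors $u$ whose pairs lie in $U_\delta(\nu')$. A union bound over a basis chosen among these vectors gives $\nu'(v\in W^\perp)\ge1-2k\delta=1/2$.

A subspace of dimension $j$ contains at most $2^j$ sign vectors, because some $j$ coordinates determine its elements. Hence $\frac1Q\cdot\frac1{2Q}\le\Pr[u\in W]\,\Pr[v\in W^\perp]\le2^{-k}$. ∎

Theorem 5.2, Theorem 6.1 and the last two lemmas give the remaining rows of the table.

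### 6.3 Linear correcting functions with values in $\{0,1\}$

If an affine correcting function reproduces the $0/1$ losses of the best decision function, as assumed in [16], then the learner may restrict attention to the $0/1$-valued ones. Say that $\Phi$ is *Boolean of rank $r$* if $(\phi(z))_{\phi,z}$ is a $0/1$ matrix of rank at most $r$.

**Theorem 6.4** *The following statements are equivalent.*

1. *The log-rank conjecture holds.*
2. *$N(d,\epsilon)\le\exp(\mathrm{polylog}(rd/\epsilon))$ holds uniformly for all Boolean $\Phi$ of rank $r$.*

**Proof** A $0/1$ matrix of rank $r$ has at most $2^r$ distinct rows and at most $2^r$ distinct columns. After merging the elements of $X^*$ that $\Phi$ does not distinguish, we may therefore assume $\lambda=O(r+\ln(1/\epsilon))$.

Assume statement 1. The matrix splits into $K=\exp(\mathrm{polylog}(r))$ constant submatrices. The set approved by each $\phi$ is a union of their column sets. Lemma 2.3 and (2) give statement 2.

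Assume statement 2, and let $M$ be a $0/1$ matrix of rank $r$. We first find a biased submatrix, as in [15]. The sign matrix $S=1-2M$ has at most $r+1$ nonzero normalized singular values, and their squares sum to $1$. For uniform indices, $\mathrm E[S_{ij}S_{i'j}S_{ij'}S_{i'j'}]$ is the sum of their fourth powers, so it is at least $1/(r+1)$. Fix $i',j'$ for which the mean over $i,j$ is at least this large. Split rows and columns according to the signs $S_{ij'}$ and $S_{i'j}$. One of the four resulting submatrices, say $P$, satisfies

$$|\mathrm E[S\,\mathbf 1_P]|\ge\gamma:=\frac1{4(r+1)}.$$

So $P$ contains at least a $\gamma$ fraction of the entries. After replacing $M$ by $1-M$ if necessary, $M$ has rank at most $r+1$ and mean at most $(1-\gamma)/2$ on $P$.

Let $X^*$ be the set of distinct columns of $P$, and let the rows of $P$ define $\phi_i(j,y)=M_{ij}$. Let $\nu$ choose a uniform row of $P$, and let $\mu$ choose $((j,+1),(j,-1))$ for a uniform column of $P$. Then $\mathrm E\,\phi(p)\le1-\gamma$.

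Put $\delta=1/(2(r+1))$. Theorem 5.2 with $\epsilon=\gamma/4$ and $d=\mathrm{poly}(r)$, together with statement 2, gives

$$Q=\kappa(\gamma,\delta)\le\exp(\mathrm{polylog}(r)).$$

So there are $\nu'\le Q\nu$ and a $1/Q$ fraction of the columns of $P$, each of which equals $1$ with $\nu'$-probability at most $\delta$.

Following [8], choose a basis among these columns. It has at most $r+1$ elements. The rows that vanish on it have $\nu'$-measure at least $1/2$, and hence $\nu$-measure at least $1/(2Q)$. They vanish on all these columns. This constant submatrix contains at least a $\gamma/(2Q^2)$ fraction of $M$, and Theorem 3.3 gives statement 1. ∎

### 6.4 A polynomial-time algorithm

Let $U_1,\dots,U_K\subseteq Z$ be sets whose membership is decidable in polynomial time. Here $Z$ may be infinite. Let $\Phi$ consist of the functions $1-\sum_{j\in I}\mathbf 1_{U_j}$ for which the sets $U_j$, $j\in I$, are pairwise disjoint. Examples include an unknown set of reliable annotators, a union of any number of intervals on a grid, and a decision tree of bounded depth on binary privileged features.

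**Theorem 6.5** *For this $\Phi$ there is a learner that makes at most $K^2$ solver calls and outputs a randomized classifier with*

$$\mathrm E\,R(\widehat h)\le R^*+\frac K{\sqrt n}+O\Big(\frac{K^2d\ln n}{n}\Big).$$

*If the solver and its hypotheses run in polynomial time, then training and prediction take time polynomial in $K$ and the input size.*

**Proof** We may assume $K\le n$ and $n\ge2$. For $i\le j$, call the solver on the examples with comments in $U_i\cup U_j$, and denote its answer by $g_{ij}=g_{ji}$. Discard every index $j$ for which $g_{jj}$ is "no". Two distinct remaining indices $i,j$ *conflict* if $g_{ij}$ is "no" or some training comment belongs to $U_i\cap U_j$.

Let $q_j$ be the training frequency of $U_j$. Solve Lovász's semidefinite relaxation of the independent set problem [9]:

$$\max\sum_jq_j\|v_j\|^2\quad\text{s.t.}\quad\|v_0\|=1,\quad v_0\cdot v_j=\|v_j\|^2,\quad v_i\cdot v_j=0\ \text{ if }i,j\text{ conflict}.$$

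The feasible Gram matrices form a bounded set. It contains a relative ball of inverse polynomial radius around the solution with orthogonal $v_j$ of squared norm $1/(2K)$. So the ellipsoid method [9] finds a feasible rational Gram matrix within $1/n$ of the optimum in polynomial time.

Let $\phi^\circ$ attain $R^*$, with index set $I$. Taking $v_j=v_0$ on $I$ and $v_j=0$ elsewhere is almost surely feasible. So the optimum is at least $1-R_n(\phi^\circ)$.

For a test point $x$ and a label $y$, let $I_y(x)$ be the set of indices $j$ such that $g_{jl}(x)=y$ for every $l$ not in conflict with $j$, including $l=j$. Every index in $I_+(x)$ conflicts with every index in $I_-(x)$. Hence the projections $P_y$ onto $\mathrm{span}\{v_j\mid j\in I_y(x)\}$ have orthogonal ranges.

Predict $+1$ with probability $\|P_+v_0\|^2$, which Gaussian elimination computes from the Gram matrix. By orthogonality, each label $y$ is predicted with probability at least $\|P_yv_0\|^2$.

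Call $j$ *active* on a test example with comment $z$ and label $y$ if $z\in U_j$, $j\in I_y(x)$, and $z$ belongs to no other $U_l$ that is not in conflict with $j$. Active indices conflict pairwise. By Bessel's inequality, the prediction is correct with probability at least

$$\sum_{j\text{ active},\ v_j\ne0}\frac{(v_0\cdot v_j)^2}{\|v_j\|^2}=\sum_{j\text{ active}}\|v_j\|^2.$$

If $z\in U_j$ but $j$ is not active, then for some $l$ not in conflict with $j$, either $\{z\in U_j,\ g_{jl}(x)\ne y\}$ occurs, or $l\ne j$ and $\{z\in U_j\cap U_l\}$ occurs. None of these events contains a training example. By Theorem 3.1, with probability at least $1-1/n$, each has probability $O(d\ln n/n)$. Since $\|v_j\|\le1$, we then have

$$1-R(\widehat h)\ge\sum_jq_j\|v_j\|^2-\sum_j\big|q_j-\Pr[z\in U_j]\big|-O\Big(\frac{K^2d\ln n}n\Big).$$

The first sum is at least $1-R_n(\phi^\circ)-1/n$, and the second has expectation at most $K/\sqrt n$. Taking expectations completes the proof. ∎

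## 7 Conclusions

We characterized the correcting spaces for which a noise-free solver can match Privileged ERM at polynomial cost. The size of the space does not decide this. A teacher who gives reasons to trust examples has polynomial cost, while one who gives the same number of reasons to distrust them does not. For the correcting functions of SVM+ the exponent is $\sqrt k$ up to logarithms. For their $0/1$-valued members, quasi-polynomial cost is equivalent to the log-rank conjecture.

Three questions remain open. Can the bound of Theorem 6.1 be achieved in total running time? What replaces pairs of comments for multiclass and real-valued losses? And how does the cost change for the penalized version of Privileged ERM, in which the decision function may err on some approved examples?
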